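# The Price of Asynchrony: How Much Inertia a Poisson-Updated Computer Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer without a clock must remember where it is going while its parts change in random order. Extra "momentum" neurons can hold this memory. Here we determine how many are needed, for binary neurons updated by independent unit-rate Poisson clocks, with no restriction on the update rule. With $M\gg\ln N$ momentum neurons, every map on $N$ bits can be iterated exactly in a mean time per step
$$(1+o(1))\left(\frac{\pi^2}{6\ln 2}\,\frac NM+\ln N\right),$$
and for some maps no rule is faster. The lower bound follows from a sharp speed limit: whatever the interactions, each neuron that is flipped with certainty costs at least $\pi^2/6$ in time-integrated Shannon entropy. The matching networks use noiseless, nonlocal lookup tables and make no error under any order of single-neuron updates. The same arguments give the leading-order trade-off between speed and capacity for random sequences stored near full capacity.

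---

A clocked machine passes from one state to the next in a single stroke. An asynchronous machine passes through mixtures of the two states, and chance decides which mixtures occur. The resulting difficulty with sequences was already apparent in Hopfield's network [2], and the classical remedy is to add delays [3].

Gökmen, Fruchart, Zendrikov, Indiveri, Biroli and Vitelli [1] recently proposed a more physical remedy, which they call inertia. They pair $N$ position neurons with $N$ momentum neurons that point to the next pattern. Their simulations, mean-field theory and neuromorphic experiments show that the doubled network retrieves sequences. However, its pairwise version fails under Poisson updates, and their universal version needs a further clock variable at every site.

Which part of this cost belongs to the architecture, and which part to asynchrony itself? Here we answer this question for Poisson updates by optimizing over all update rules.

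To see what is at stake, picture each step of a computation as a walk down a corridor in configuration space. Corridors with different destinations must be kept apart, or the machine forgets what it was computing. A machine that flips one neuron at a time needs only a narrow corridor, but it is slow. A machine that lets many neurons race is fast, but it needs a wide one. Momentum neurons provide the room. We show that the exchange rate between room and speed is
$$\kappa=\frac{\pi^2}{6\ln2}\approx2.37\ \text{ bits for each flip per unit time.}$$

**A general asynchronous computer.** A *network* has position neurons $x\in Q=\{\pm1\}^N$ and momentum neurons $p\in\{\pm1\}^M$. Each neuron has an independent Poisson clock of rate one. When its clock ticks, it takes a new value according to a time-independent rule, which may be random and may depend on the whole configuration $(x,p)$. Under Poisson updates, the pairwise and dense networks of Ref. [1] are of this form at every temperature.

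A *computation* is a map $F:\mathcal X\to\mathcal X$ on a set $\mathcal X\subseteq Q$ of patterns. Write $d$ for Hamming distance. A network *runs $F$ with tolerance $\varepsilon$ and failure probability $\delta$* if there are disjoint nonempty sets of configurations $R_\xi$, $\xi\in\mathcal X$, with the two properties below. While it is in $R_\xi$, we say that the network *displays* $\xi$.

1. Every $(x,p)\in R_\xi$ has $d(x,\xi)\le\varepsilon N$.
2. From every configuration of $R_\xi$, the next different pattern to be displayed is $F(\xi)$ with probability at least $1-\delta$. If $F(\xi)=\xi$, we require instead that with this probability no different pattern is displayed.

The case $\varepsilon=0$ is exact computation. The case $\varepsilon>0$ is retrieval with overlap at least $1-2\varepsilon$.

Let $T_\xi$ be the mean time until a different pattern is displayed, from the worst start in $R_\xi$, with $T_\xi=0$ at fixed points. Let $T(F,M)$ be the infimum of the average of $T_\xi$ over $\xi$, taken over all networks with $M$ momentum neurons that run $F$. Finally, put
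$$\Lambda=\ln N\ \text{ if }\varepsilon=0,\qquad \Lambda=0\ \text{ if }\varepsilon>0 .$$

**The price of asynchrony.** Our main result concerns arbitrary computations on $N$ bits.

**Theorem 1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon,\delta\in[0,\varepsilon_0]$, there is a constant $C$ with the following property. If $N\ge C$ and $M\ge C\ln N$, then*
$$(1-\eta)\Big(\kappa\frac NM+\Lambda\Big)-C\;\le\;\max_{F:Q\to Q}T(F,M)\;\le\;(1+\eta)\Big(\kappa\frac NM+\Lambda\Big)+C .$$
*The lower bound holds for $F(x)=-x$. The upper bound holds for every $T_\xi$, and is achieved by deterministic rules. These rules compute correctly under every order of single-neuron updates in which each neuron is updated infinitely often.*

Inertia is thus both necessary and sufficient: for $\ln N\ll M\ll N/\ln N$, the best speed is proportional to the number of momentum neurons. Doubling the hardware is far more than is needed. Once $M\gg N/\ln N$, exact computation is asymptotically as fast as with unlimited hardware. At positive tolerance, any fixed ratio $M/N>0$ gives a time per step that stays bounded as $N\to\infty$.

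Earlier schemes for removing the clock [4–7] enlarge the hardware by at least a constant factor, although they have the merit of local or threshold rules. The closest quantitative results we know are those of Bridoux and coauthors [8,9]. They impose a fixed order, with each unit updated once per step, and place the worst-case number of extra Boolean units between $\lfloor N/3\rfloor$ and $N/2+O(\log N)$. Memoryless computation [10] needs no extra units, but relies on an external program to order the updates. None of these works determines the trade-off between hardware and time under random updates.

**Mixed states cannot be avoided.** Consider one neuron that will flip at its next tick. After time $t$ its entropy is $h(e^{-t})$, where $h(u)=-u\ln u-(1-u)\ln(1-u)$. Define
$$\psi(q)=\int_0^q\frac{h(u)}u\,du,\qquad \zeta=\psi(1)=\int_0^\infty h(e^{-t})\,dt=\frac{\pi^2}6 .$$
An isolated flip therefore costs $\pi^2/6$ in entropy multiplied by time. Correlations reduce joint entropy, so one might hope that interacting neurons could share this cost. They cannot.

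**Theorem 2 (speed limit).** *Let $X(t)\in\{\pm1\}^n$ start from a fixed configuration. Suppose that neuron $i$ changes only at the ticks of a Poisson clock of rate $\gamma_i>0$, that the clocks are independent, and that the ticks after time $t$ are independent of $X(t)$. Let $S(t)$ be the Shannon entropy of $X(t)$ in nats, and let $q_i=\Pr[X_i(t_*)=X_i(0)]$. Then*
$$\int_0^{t_*}S(t)\,dt\;\ge\;\sum_{i=1}^n\frac{\pi^2/6-\psi(q_i)}{\gamma_i}.$$
*Equality holds if every neuron flips at its first tick and never again.*

The theorem allows noise, hidden variables, time-dependent driving and feedback from the entire past. It differs from speed limits based on entropy production, activity or currents [11,12], because the resource here is the entropy of the state itself. A machine that must distinguish $2^N$ computations has only $M$ bits of room for this entropy. Flipping $N$ neurons then takes a time of about $\zeta N/(M\ln2)$ at least.

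**A compressed momentum is enough.** In Ref. [1], the momentum neurons hold the next pattern. In our construction they hold only a short random key for it, which identifies the destination when read together with the mixed position state.

The position neurons are corrected through a sliding window: at each moment, only the first $\rho\approx M/\kappa$ incorrect neurons may flip. With high probability the state then stays in a corridor of about $e^{\zeta\rho}$ configurations, which is the narrowest that Theorem 2 permits. The rare moves that could confuse two computations are refused.

Several ingredients are borrowed. The keys are an instance of Slepian–Wolf binning [13], and are related to the colouring of confusable configurations in Ref. [8]. The corridors are spread out by the random waypoints of Valiant and Brebner [14]. The window is a relative of Warrington's juggling chain [15]. A neighbouring extremal question, how many monotone paths a small subset of the cube can contain, is studied in Refs. [16,17].

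**Capacity against speed.** Sequence capacities are usually computed for a particular architecture [1,18,19]. Our method bounds them for all architectures at once.

**Theorem 3.** *The constants in Theorem 1 can be chosen so that the following also holds. Draw distinct patterns $\xi^1,\dots,\xi^P$ uniformly from $Q$, where $2\le P\le2^N$, and let $F(\xi^\mu)=\xi^{\mu+1}$ cyclically. Let $M\ge C\ln N$, and let*
$$B=N+M-\log_2P$$
*be the number of spare bits. With probability tending to one as $N\to\infty$,*
$$(1-\eta)\Big(\frac{\kappa N}{2B}+\Lambda\Big)-C\;\le\;T(F,M)\;\le\;(1+\eta)\Big(\frac{\kappa N}{2B}+\Lambda\Big)+C .$$

Beyond the first $C\ln N$ momentum neurons, unused storage and inertia are therefore interchangeable. At positive tolerance and speed $v=1/T$, the optimal capacity satisfies
$$\frac{\log_2P}{N}=1+\frac MN-\Big(\frac{\pi^2}{12\ln2}+o(1)\Big)\,v ,$$
where the limits are taken in the order $N\to\infty$, $v\to0$, $\varepsilon,\delta\to0$.

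**Outlook.** The lower bounds apply to every Poisson-updated binary network, local or not and noisy or not. The upper bounds are existence results of the kind found in coding theory. Their rules can be written as softmax key–value memories, as Ref. [1] does for cellular automata, but they need exponentially many keys. They also make some neurons wait, and they do not tolerate thermal noise. We leave open whether local or pairwise rules can reach the constant $\kappa$, and what replaces $\pi^2/6$ for sweeps or refractory clocks.

## Methods

**Conventions.** We prove Theorems 1 and 3 together. In both we write $P=|\mathcal X|$ and $B=N+M-\log_2P\ge M$, so that $B=M$ in Theorem 1. Throughout, $\theta\in(0,1/100)$ is a small constant, and $C$ is chosen large after $\theta$. The function $\psi$ is increasing and concave, because $h(u)/u$ is nonnegative and decreasing.

We use three standard facts [20].

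- A Hamming ball of radius $un$ in $\{\pm1\}^n$, with $u\le1/2$, has at most $e^{nh(u)}$ points.
- A ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube.
- A sum $Z$ of independent indicators satisfies $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EZ$.

**Proof of the speed limit.** Relabel the values so that $X(t)\in\{0,1\}^n$ and $X(0)=0$. Let $G_s$ be the Markov semigroup of *free relaxation*, in which neuron $i$ is set to $1$ at each of its ticks. For a law $\nu$ on $\{0,1\}^n$, with entropy $H(\nu)$, define
$$\Phi(\nu)=\int_0^\infty H(\nu G_s)\,ds .$$
This is the remaining cost under free relaxation, and we use it as in a verification argument of optimal control. If $q_i(\nu)$ is the probability under $\nu$ that neuron $i$ equals $0$, subadditivity of entropy gives
$$\Phi(\nu)\le\sum_i\int_0^\infty h\big(q_i(\nu)e^{-\gamma_is}\big)\,ds=\sum_i\frac{\psi(q_i(\nu))}{\gamma_i},\tag{1}$$
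with equality for product laws. The key fact is that an early flip never increases $\Phi$, even when it increases the present entropy.

**Lemma 1.** *If random configurations $Y$ and $Y'$ satisfy $Y\le Y'$ coordinatewise, their laws satisfy $\Phi(\nu_{Y'})\le\Phi(\nu_Y)$.*

*Proof.* One passes from $\nu_Y$ to $\nu_{Y'}$ by finitely many moves of the following kind. Take $z$ with $z_i=0$, and transfer some mass from $z$ to $z'$, where the prime means that coordinate $i$ is raised to $1$. So it suffices to consider $\nu_a=\nu+a(\delta_{z'}-\delta_z)$ for $0\le a\le\nu(z)$.

Fix $s>0$ and put $\mu_a=\nu_aG_s$. Let $\alpha$ be the law at time $s$ of the coordinates other than $i$, starting from $z$. Then
$$\frac{d\mu_a}{da}=e^{-\gamma_is}\sum_{y:\,y_i=0}\alpha(y)\,(\delta_{y'}-\delta_y).$$
For $0<a<\nu(z)$, the masses $\mu_a(y)$ and $\mu_a(y')$ are positive whenever $\alpha(y)>0$. Hence
$$\frac{dH(\mu_a)}{da}=-e^{-\gamma_is}\sum_{y:\,y_i=0}\alpha(y)\ln\frac{\mu_a(y')}{\mu_a(y)} .$$

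If a starting point $u$ has $u_i=0$, then $G_s(u,y')=(e^{\gamma_is}-1)G_s(u,y)$. If $u_i=1$, then $G_s(u,y)=0$. Whatever the starting law, it follows that $\mu_a(y')\ge(e^{\gamma_is}-1)\mu_a(y)$. Integrating first over $a$ and then over $s$ gives
$$\Phi(\nu_a)-\Phi(\nu)\le-a\int_0^\infty e^{-\gamma_is}\ln(e^{\gamma_is}-1)\,ds=-\frac a{\gamma_i}\int_0^1\ln\frac{1-w}{w}\,dw=0.\qquad\square$$

Let $\nu_t$ be the law of $X(t)$. Take $X(t)$ and set to $1$ every neuron that ticks during $(t,t+\Delta]$. The result has law $\nu_tG_\Delta$, and it dominates $X(t+\Delta)$ coordinatewise. By Lemma 1,
$$\Phi(\nu_{t+\Delta})\ge\Phi(\nu_tG_\Delta)=\Phi(\nu_t)-\int_0^\Delta H(\nu_tG_s)\,ds .$$
Both $\nu_tG_s$ and $\nu_{t+s}$ lie within total variation distance $s\sum_i\gamma_i$ of $\nu_t$, and $H$ is uniformly continuous. Summing over a partition of $[0,t_*]$ and letting $\Delta\to0$ yields
$$\int_0^{t_*}S(t)\,dt\ge\Phi(\nu_0)-\Phi(\nu_{t_*}).$$
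Now apply (1), which is an equality for $\nu_0$. Under free relaxation every step is an equality. This proves Theorem 2. $\square$

**Narrow corridors are slow.** We next extend the speed limit to random times.

**Lemma 2.** *Let a network of $n$ neurons start from a fixed configuration in a set $A$, and let it remain in $A$ before a stopping time $\sigma$, with $m=\mathbb E\sigma+1<\infty$. Let $D$ be a set of neurons, of which on average at most $\theta|D|$ have their initial value at time $\sigma$. Then*
$$m\Big[\ln\big((n+1)|A|\big)+\frac1\theta\ln\Big(\frac m\theta+2\Big)\Big]\ge|D|\,\big[\zeta-2\psi(2\theta)\big].$$

*Proof.* Put $J=\lceil\sigma\rceil$ and $t_*=m/\theta$. Define a process $Y$ on the neurons of $D$. It follows the network until $\sigma$, is frozen until $J$, and then relaxes freely towards the opposite of its initial configuration.

Since $\Pr[J>t_*]\le\theta$, on average at most $2\theta|D|$ neurons of $Y$ have their initial value at time $t_*$. Theorem 2 and the concavity of $\psi$ give
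$$\int_0^{t_*}H(Y(t))\,dt\ge|D|\,[\zeta-\psi(2\theta)].$$

For an upper bound, condition on $\min(J,\lfloor t\rfloor+1)$, whose entropy is at most $\ln(t+2)$. On $\{J>t\}$, the state $Y(t)$ is the restriction of a configuration in $A$ or adjacent to $A$. On $\{J=j\}$ with $j\le t$, neuron $i$ has its initial value with probability $q_{ij}e^{-(t-j)}$, where $q_{ij}$ is the corresponding conditional probability at time $\sigma$. Therefore
$$\int_0^{t_*}H(Y(t))\,dt\le t_*\ln(t_*+2)+\mathbb EJ\,\ln\big((n+1)|A|\big)+\sum_j\Pr[J=j]\sum_{i\in D}\psi(q_{ij}).$$
Here $\mathbb EJ\le m$, and the last term is at most $|D|\psi(\theta)$ by concavity. $\square$

**Lower bounds in Theorems 1 and 3.** Let $F$ be either $x\mapsto-x$ or the random cycle. Both are permutations without fixed points. Take any network that runs $F$ with $\varepsilon,\delta\le\theta/20$.

For a configuration $s$, let $g_\xi(s)$ be the probability, starting from $s$, that the first pattern displayed at a time $t\ge0$ is $\xi$ or $F(\xi)$. Define the corridor $A_\xi=\{s:g_\xi(s)\ge1/2\}$, which contains $R_\xi$. Since $F$ is injective, $\sum_\xi g_\xi(s)\le2$. Each configuration thus lies in at most four corridors, and the average corridor has at most $4\cdot2^B$ points. So all but a fraction $\theta$ of the patterns satisfy
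$$|A_\xi|\le4\cdot2^B/\theta .\tag{2}$$

Fix such a pattern with $d_\xi:=d(\xi,F(\xi))\ge N/3$, and start anywhere in $R_\xi$. Let $\tau$ be the first time a different pattern is displayed. If the network leaves $A_\xi$ at or before $\tau$, then by the strong Markov property the step fails with conditional probability at least $1/2$. Such an exit therefore has probability at most $2\delta$. The event $\Gamma$ that the step succeeds without an exit has probability at least $1-3\delta$.

Put $r=\lfloor\theta N/20\rfloor$. Let $\sigma$ be the earliest of three times: $\tau$, the exit time from $A_\xi$, and the first time that $d(x,F(\xi))\le r$. On $\Gamma$ we have $d(x,F(\xi))=r$ at time $\sigma$.

Let $D$ be the set of position neurons that initially disagree with $F(\xi)$. Then $|D|\ge(1-\theta)d_\xi\ge N/4$. On average at most $r+3\delta N\le\theta|D|$ of them have their initial value at time $\sigma$, as Lemma 2 requires.

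If $\mathbb E\tau\ge N$, the step is already slower than claimed. Suppose that $\mathbb E\tau<N$ and $M\le N$. By (2), the bracket on the left of Lemma 2 is at most $B\ln2+O_\theta(\ln N)\le(1+\theta)B\ln2$. Thus
$$\mathbb E\sigma\ge\frac{(1-\theta)\,[\zeta-2\psi(2\theta)]}{(1+\theta)\ln2}\,\frac{d_\xi}B-3 .\tag{3}$$
If $M>N$, the right side of (3) is negative, so (3) still holds. As $\tau\ge\sigma$, this suffices when $\varepsilon>0$.

When $\varepsilon=0$, a successful step must also wait for all $r$ neurons that are incorrect at time $\sigma$ to tick. They all do so within time $(1-\theta)\ln r$ with probability $(1-r^{\theta-1})^r\le e^{-r^\theta}$. Hence
$$\mathbb E\tau\ge\mathbb E\sigma+\big(1-3\delta-e^{-r^\theta}\big)(1-\theta)\ln r .\tag{4}$$

For $F(x)=-x$, every $d_\xi$ equals $N$. For the random cycle, each $d_\xi$ is within $N^{2/3}$ of $N/2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for all but a fraction $o(1)$ of the patterns. Averaging (3) and (4) over $\xi$, with $\theta$ small in terms of $\eta$, proves both lower bounds with $\varepsilon_0=\theta/20$. $\square$

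**A sliding window stays in a narrow tube.** Fix an integer $1\le\rho\le N$. In the *window process* from $a\in Q$ to $c\in Q$, the first $\rho$ neurons that currently disagree with $c$ are *enabled*, or all of them if fewer remain. An enabled neuron flips when its clock ticks.

**Lemma 3.** *There are sets $U(a,c)\subseteq Q$ with $|U(a,c)|\le3N^2e^{(\zeta+\theta)\rho}$ such that the window process leaves $U(a,c)$ with probability at most $2N^2e^{-\theta^2\rho/8}$. They satisfy $U(za,zc)=zU(a,c)$ for all $z\in Q$, where products are coordinatewise.*

*Proof.* Number the neurons on which $a$ and $c$ differ as $1,2,\dots$, and append infinitely many dummy neurons that also need to flip. This does not affect the real neurons. After $j$ flips exactly $\rho$ neurons are enabled, and the largest is $\rho+j$.

For $1\le l<\rho$, let $g_l$ be the number of flipped neurons between the $l$th and $(l+1)$th largest enabled ones. The state is determined by $j$ and these gaps. Call it *typical* if
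$$W(g):=\sum_{l=1}^{\rho-1}g_l\ln\frac\rho l\le(\zeta-1+\theta)\rho .$$
Let $U(a,c)$ consist of the typical states with $j\le2N^2$, restricted to the real neurons. The stated symmetry is immediate. For each $j$, the number of typical states is at most
$$e^{(\zeta-1+\theta)\rho}\sum_ge^{-W(g)}=e^{(\zeta-1+\theta)\rho}\prod_{l=1}^{\rho-1}\frac\rho{\rho-l}\le e^{(\zeta+\theta)\rho}.$$

To control the gaps, place the enabled neurons in $\rho$ slots, initially in uniformly random order. Each newly enabled neuron takes the slot just vacated. If neuron $i$ receives slot $s_i$, then $s_1,\dots,s_\rho$ is a uniform permutation and the later $s_i$ are independent and uniform. The enabled neurons are the last occurrences of each slot in $s_1,\dots,s_{\rho+j}$.

Read this word backwards. Then $g_l$ counts the repeats met while exactly $l$ slots have been seen. The conditional probability of a repeat is $l/\rho$ in the independent part of the word. Within the permutation, after $k$ of its entries have been read, it is $(l-k)/(\rho-k)\le l/\rho$. So the gaps are jointly dominated by independent variables $\bar g_l$ with $\Pr[\bar g_l\ge k]=(l/\rho)^k$.

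Put $Y_l=\bar g_l\ln(\rho/l)$. Its mean is $f(l/\rho)$, where $f(u)=u\ln(1/u)/(1-u)$ is increasing. Hence
$$\sum_l\mathbb EY_l\le\rho\int_0^1f(u)\,du=(\zeta-1)\rho .$$
Also $\Pr[Y_l\ge t]\le e^{-t}$, so $\mathbb EY_l^k\le k!$ and $\mathbb Ee^{\lambda Y_l}\le\exp(\lambda\mathbb EY_l+2\lambda^2)$ for $0\le\lambda\le1/2$. Taking $\lambda=\theta/4$, the state after $j$ flips is atypical with probability at most $e^{-\theta^2\rho/8}$.

Finally, a typical state has $W\le\rho$, and so $\sum_lg_l\le\rho^2$. Its smallest enabled neuron is then at least $j+1-\rho^2$, which exceeds $N$ when $j=2N^2$. By that stage all real neurons have flipped. A union bound over $1\le j\le2N^2$ completes the proof. $\square$

**Routes that do not crowd.** We now prove the upper bounds. We may assume $M\le N$, since surplus neurons can be frozen at the cost of an additive constant in the bounds. Then $B\le2N$. Choose $\theta$ afresh, small in terms of $\eta$, and with $\theta^2/8\le\varepsilon$ if $\varepsilon>0$. Set
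$$\rho=\Big\lfloor\frac{(1-9\theta)B\ln2}{\zeta+\theta}\Big\rfloor\le N,\qquad b=\Big\lfloor\frac{\theta^2B^2}{32N}\Big\rfloor\le\frac{\theta^2N}8 .$$
Let $b_*=b$ if $\varepsilon>0$, and $b_*=0$ otherwise. For large $C$, the exit probability in Lemma 3 is at most $1/N$.

Since $h(u)\le2\sqrt u$, a ball of radius $2b$ in $Q$ has at most $2^{\theta B}$ points. Define the thickened tube $U^+(\xi,c)=\bigcup_{d(a,\xi)\le b}U(a,c)$. It has at most $u_+=3N^2\,2^{(1-8\theta)B}$ points. By symmetry, every $z\in Q$ lies in the same number of these tubes, so
$$\#\{(\xi,c)\in Q^2:z\in U^+(\xi,c)\}\le2^Nu_+ .\tag{5}$$

A *route* $\ell$ consists of a destination $y_\ell$, a waypoint $w_\ell$ and a region $V_\ell\subseteq Q$. We assign to each pattern $\xi$ a route with destination $F(\xi)$, and we check two properties.

- (a) No point of $Q$ lies in the regions of more than $N^4\,2^{(1-8\theta)M}$ routes.
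- (b) No ball of radius $2b$ contains more than $N^2\,2^{\theta M}$ patterns.

*Arbitrary maps.* For each $y\in Q$, independently choose $w_y$ uniformly among the points at distance $\lfloor N/2\rfloor$ from $y$. Make two routes with destination $y$, with waypoints $w_y$ and $-w_y$, and give them the regions
$$V_\ell=U^+(w_\ell,y)\cup\bigcup_{\xi\in F^{-1}(y)}U^+(\xi,w_\ell).$$
Assign to each $\xi\in F^{-1}(y)$ the route whose waypoint is closer to $\xi$. Then $d(\xi,w_\ell)+d(w_\ell,y)\le N$, and we put $L_\xi=N$.

Fix $z$ and one of the two signs. If the waypoints were uniform on $Q$, (5) would bound the expected number of regions containing $z$ by $2u_+$. Prescribing their distance from $y$ multiplies each probability by at most $N+1$. The events are independent for different $y$, so the count reaches $12(N+1)u_+$ with probability at most $2^{-12(N+1)}$. A union bound over $z$ and the sign shows that some choice of waypoints satisfies (a). Property (b) holds because $B=M$.

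*Random cycles.* Assign to $\xi^\mu$ the route with $y_\ell=w_\ell=\xi^{\mu+1}$ and $V_\ell=U^+(\xi^\mu,\xi^{\mu+1})$. Put $L_{\xi^\mu}=d(\xi^\mu,\xi^{\mu+1})$.

Let $E\subseteq Q^2$ have density $q$. Split the consecutive pairs $(\xi^\mu,\xi^{\mu+1})$ into at most three families, such that the pairs within a family share no pattern. Any $j$ pairs of one family all lie in $E$ with probability at most $(e^2q)^j$, because $n(n-1)\cdots(n-k+1)\ge(n/e)^k$ for $k\le n$. So a family has at least $j$ pairs in $E$ with probability at most $(e^3qP/j)^j$. This is at most $2^{-2N}$ for $j=\lceil2e^3qP\rceil+2N$.

For each $z$, apply this to $E=\{(\xi,c):z\in U^+(\xi,c)\}$. By (5) and $B\ge M$,
$$qP\le u_+2^{M-B}\le3N^2\,2^{(1-8\theta)M}.$$
Apply it also to $E=\{(\xi,c):d(\xi,z)\le2b\}$, for which $qP\le2^{\theta B+M-B}\le2^{\theta M}$. A union bound over $z$ gives (a) and (b) with probability $1-o(1)$.

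*Journeys.* The rest of the proof is the same in both cases. Let $d(a,\xi)\le b_*$, and let $\ell$ be the route of $\xi$. The *journey* of $(\xi,a)$ starts at $a$ and has two legs. The first follows the window process towards $w_\ell$ until it is within distance $b$. The second follows the window process towards $y_\ell$ until it is within distance $b_*$.

A journey makes at most $L_\xi+2b$ flips, and so visits at most $2N$ points. By Lemma 3 it stays in $V_\ell$ with probability at least $1-2/N$. For cycles, the two legs together form a single window process, to which the lemma applies directly.

**Tags and keys.** Divide the momentum neurons into two *phase* neurons, a *tag* register of $M_{\rm t}=\lceil6\theta M\rceil$ neurons, and a *key* register of $M_{\rm k}=M-M_{\rm t}-2$ neurons. The tag identifies the pattern while the key is being rewritten, and conversely.

Choose tags $t(\xi)\in\{\pm1\}^{M_{\rm t}}$ one at a time, so that distinct patterns within distance $2b$ have tags more than $M_{\rm t}/4$ apart. By (b), each choice must avoid a fraction of words that is at most $N^2\,2^{\theta M}e^{-3\theta M/4}<1$. So the choice is always possible.

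Fix $\beta\in(0,1/4)$ with $h(2\beta)=\theta\ln2$. Give each route $2N+1$ independent uniform keys in $\{\pm1\}^{M_{\rm k}}$. We say that $\ell$ *owns* $(z,k)$ if it is the only route whose region contains $z$ and which has a key within distance $\beta M_{\rm k}$ of $k$.

For a key $k$ of $\ell$, call $z$ *blocked* if some other route has $z$ in its region and has a key within distance $2\beta M_{\rm k}$ of $k$. If $z\in V_\ell$ is not blocked, then $\ell$ owns $(z,\tilde k)$ for every $\tilde k$ within distance $\beta M_{\rm k}$ of $k$.

**Lemma 4.** *The keys can be chosen so that, for every pair $(\xi,a)$ with $d(a,\xi)\le b_*$, the route of $\xi$ has a key $k(\xi,a)$ for which the journey meets a blocked point with probability at most $1/N$.*

*Proof.* Fix $(\xi,a)$ and the keys of all other routes. By (a), a uniform key makes a given $z$ blocked with probability at most
$$N^4\,2^{(1-8\theta)M}(2N+1)\,2^{-(1-\theta)M_{\rm k}}\le8N^4(2N+1)\,2^{-\theta M}\le\frac1{4N^2}.$$
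The journey does not depend on the keys. Averaged over the key, it therefore meets a blocked point with probability at most $1/(2N)$. By Markov's inequality, each key is suitable with probability at least $1/2$. All $2N+1$ keys fail with probability at most $2^{-2N-1}$, and there are at most $2^{2N}$ pairs $(\xi,a)$. $\square$

**The update rule.** A *journey state* is a point of $Q$ together with the current leg. Call it *safe* for $(\ell,k)$ if, from that state, the journey along $\ell$ can reach its end while $\ell$ owns $(z,k)$ at every point $z$ visited, including the first.

The phase neurons cycle through $++,\,+-,\,--,\,-+$, so that each advance is a single flip. We call these phases 1 to 4. A neuron keeps its value except as follows.

- **Phase 1.** Suppose that $x$ is within distance $b_*$ of a pattern $\xi$, and the tag register is within distance $M_{\rm t}/8$ of $t(\xi)$. By the choice of tags, $\xi$ is unique. These configurations form $R_\xi$. The key neurons copy $k(\xi,x)$ until the register is within distance $\beta M_{\rm k}$ of it. Then they stop and the phase advances.
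- **Phases 2 and 3.** Let $k$ be the content of the key register, and let $\ell$ own $(x,k)$. The position neurons follow the first leg along $\ell$ in phase 2, and the second leg in phase 3. A flip is refused if it would lead to a state that is not safe for $(\ell,k)$. The phase advances at the end of each leg.
- **Phase 4.** Let $\ell$ own $(x,k)$. The tag neurons copy $t(y_\ell)$ until the register is within distance $M_{\rm t}/8$ of it. Then they stop and the phase advances.

Each instruction is a deterministic function of the current configuration.

Start in $R_\xi$ with position $a$. Whatever the key register holds when phase 1 ends, Lemma 4 shows that the journey visits only points owned by the route of $\xi$ with probability at least $1-3/N>0$. So phase 2 begins in a safe state.

By definition, every safe state other than an end state has a move to a safe state. The network makes only such moves, and it can make at most $2N$ of them, counting phase flips. It therefore reaches phase 4 with the correct destination, and then enters $R_{F(\xi)}$ without displaying any other pattern. This conclusion uses only that each neuron is updated infinitely often.

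**Running time.** Copying a word to within a fixed fraction $\beta'$ of its length takes mean time at most $1+\ln(1/\beta')$. Phases 1 and 4 and the four phase flips therefore take mean time $O_\theta(1)$.

Run the unrestricted journey on the same clocks as the network, including the waits for phase flips. With probability at least $1-3/N$ it visits only owned points. In that case all its states are safe, and the network follows it exactly. If a move is ever refused, the network has at most $2N$ further moves to make, each at rate at least one. Refusals thus add at most $6$ to the mean time.

At distance $j$ from its target, the window process moves at rate $\min(j,\rho)$. A leg that makes $n'$ flips and ends at distance $b'$ has mean duration at most
$$\frac{n'}\rho+1+\ln^+\frac\rho{b'+1},$$
where $\ln^+=\max(\ln,0)$. When $\varepsilon=0$, the last term for the second leg is at most $\ln N$. Consequently
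$$T_\xi\le\frac{L_\xi+2b}\rho+2\ln^+\frac\rho{b+1}+\Lambda+O_\theta(1).$$

Since $\rho/(b+1)\le32N/(\theta^2B)$, the logarithmic term is at most $\theta N/B+O_\theta(1)$. Also $1/\rho\le(1+O(\theta))\kappa/B$ and $b\le\theta^2N/8$. We obtain
$$T_\xi\le\kappa\frac{L_\xi}B+O(\theta)\frac NB+\Lambda+O_\theta(1).$$

For arbitrary maps, $L_\xi=N$ and $B=M$. For the random cycle, the average of $L_\xi$ is $(1/2+o(1))N$ with probability $1-o(1)$. Taking $\theta$ small completes the proofs of Theorems 1 and 3. $\square$

## References

[1] D. E. Gökmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli and V. Vitelli, Inertial asynchronous computation, arXiv:2607.21965 (2026).

[2] J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* 79, 2554 (1982).

[3] H. Sompolinsky and I. Kanter, Temporal association in asymmetric neural networks, *Phys. Rev. Lett.* 57, 2861 (1986).

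[4] K. Nakamura, Asynchronous cellular automata and their computational ability, *Systems, Computers, Controls* 5, 58 (1974).

[5] P. Gács, Deterministic computations whose history is independent of the order of asynchronous updating, arXiv:cs/0101026 (2001).

[6] P. Orponen, Computing with truly asynchronous threshold logic networks, *Theor. Comput. Sci.* 174, 123 (1997).

[7] I. Baburin, M. Cook, F. Grötschla, A. Plesner and R. Wattenhofer, Universality frontier for asynchronous cellular automata, arXiv:2502.05989 (2025).

[8] F. Bridoux, P. Guillon, K. Perrot, S. Sené and G. Theyssier, On the cost of simulating a parallel Boolean automata network by a block-sequential one, arXiv:1702.03101 (2017).

[9] F. Bridoux, Sequentialization and procedural complexity in automata networks, arXiv:1803.00438 (2018).

[10] M. Gadouleau and S. Riis, Memoryless computation: new results, constructions, and extensions, *Theor. Comput. Sci.* 562, 129 (2015).

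[11] N. Shiraishi, K. Funo and K. Saito, Speed limit for classical stochastic processes, arXiv:1802.06554 (2018).

[12] R. Hamazaki, Speed limits for macroscopic transitions, arXiv:2110.09716 (2021).

[13] D. Slepian and J. K. Wolf, Noiseless coding of correlated information sources, *IEEE Trans. Inf. Theory* 19, 471 (1973).

[14] L. G. Valiant and G. J. Brebner, Universal schemes for parallel communication, *Proc. 13th ACM STOC*, 263 (1981).

[15] G. S. Warrington, Juggling probabilities, *Amer. Math. Monthly* 112, 105 (2005).

[16] J. R. Johnson, I. Leader and P. A. Russell, Set systems containing many maximal chains, arXiv:1309.4643 (2013).

[17] J. Dallant and L. Kozma, Improved space-time tradeoff for TSP via extremal set systems, arXiv:2604.05645 (2026).

[18] H. Chaudhry, J. Zavatone-Veth, D. Krotov and C. Pehlevan, Long sequence Hopfield memory, *NeurIPS* (2023).

[19] M. Mishima, A. Sakata and K. Mimura, Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity, arXiv:2609.13987 (2026).

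[20] M. Mitzenmacher and E. Upfal, *Probability and Computing*, 2nd ed. (Cambridge University Press, 2017).
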